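# A pathwise proof that stochastic multi-subgradient descent approaches the Pareto set under samplewise quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the convergence theorem of Poirion, Mercier and Désidéri, in the form established by their argument. The objectives are convex, have bounded subgradients, and grow quadratically away from the Pareto set for every sample. The steps are square summable but not summable. The conclusion is that the distance from the iterates to the Pareto set tends to zero in mean square and almost surely. One deterministic inequality gives both limits, without conditional expectations or martingales. It also allows subgradients of linear growth and any vanishing, nonsummable steps. The printed theorem speaks of convergence to a single point. An example shows that this literal reading is false, and two additional conditions are given, either of which makes it true.

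**Keywords** Multiobjective optimization · Stochastic subgradient · Quadratic growth · Pathwise convergence

## 1 Introduction

Several smooth objectives can be decreased simultaneously by moving against the shortest vector in the convex hull of their gradients, as long as this vector is nonzero [3]. In [10] Poirion, Mercier and Désidéri adapted this principle to nonsmooth convex objectives given as expectations. Their stochastic multi-subgradient descent algorithm (SMSGDA) uses one sample per iteration, and their main result [10, Theorem 3] concerns its mean square and almost sure convergence. The gradient version is treated in [7]. Liu and Vicente [6] observed that the sampled direction is biased and that the assumptions of [7] are strong. Zhou et al. [13] showed that methods of this kind can miss the Pareto set of a convex problem. The analyses in [2,6] control the bias by growing batches, for smooth objectives, and so address a different statement.

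The proof in [10] follows the usual plan for stochastic gradients. It estimates the mean direction, conditions on the past, and solves a recursion for the expected squared distance to the Pareto set. It then builds a supermartingale, applies the martingale convergence theorem, and identifies the limit by Fatou's lemma. The Robbins–Siegmund theorem [12] would shorten the second half, but it rests on martingale convergence too.

Our purpose is to remove all the probabilistic steps. The growth assumption of [10] holds for every sample, so nothing needs to be averaged. We bound the largest distance that *any* sequence of samples can produce, and both modes of convergence follow at once. We have not found this observation in the literature on SMSGDA. The two tools are classical. The one-step estimate is that of the subgradient method under a growth condition [4,5,8], and appears in averaged form in [10]. The recursion is solved as in the standard lemmas on numerical sequences [11, Sect. 2.2]. Both are proved in full below.

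The statement requires one correction. Theorem 3 of [10] is worded as convergence to a point $X^\star$ of the Pareto set, whereas its proof treats only the distance from the iterate to its nearest Pareto point, which changes with the iteration. We prove this distance statement in full, under weaker assumptions and with a bound uniform in the samples. Convergence to a fixed $X^\star$, even a random one, is false under the assumptions of [10], and we obtain it only under an additional condition.

Section 2 fixes the notation. Section 3 describes the algorithm and proves the theorem, then discusses convergence to a point and the strength of the original assumptions. Section 4 gives the counterexample and an example covered only by the weaker assumptions.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\mathbb R^n$.

**Definition 1** A vector $s$ is a subgradient at $x$ of a convex function $f:\mathbb R^n\to\mathbb R$ when
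$$\langle s,x-y\rangle\ \ge\ f(x)-f(y)\qquad\text{for all } y\in\mathbb R^n. \tag{1}$$
The set of these vectors is denoted $\partial f(x)$.

Such a function is continuous and has a subgradient at every point.

**Definition 2** Given objectives $F_1,\dots,F_m$, a point $y$ dominates $x$ when $F_i(y)\le F_i(x)$ for all $i$, with at least one strict inequality. The Pareto set consists of the points that no point dominates.

## 3 The SMSGDA algorithm

### 3.1 Probabilistic prerequisites

Let $W$ be a random vector with range $\mathcal W$, and let $W_1,W_2,\dots$ be independent copies of it on a probability space $(\Omega,\mathcal A,\mathbb P)$. The main proof needs only two facts: a countable union of null events is null, and expectation preserves inequalities.

### 3.2 Problem statement

For functions $f_i:\mathbb R^n\times\mathcal W\to\mathbb R$, the problem is
$$\min_{x\in\mathbb R^n}\ \{\mathbb E f_1(x,W),\dots,\mathbb E f_m(x,W)\}. \tag{2}$$
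Let $\mathcal P$ be its Pareto set. As in [10], $x^\perp$ denotes a point of $\mathcal P$ nearest to $x$, whose existence is part of the assumptions. We put
$$\delta(x)=\operatorname{dist}(x,\mathcal P)=\|x-x^\perp\|.$$

Call $w\in\mathcal W$ *regular* if all the functions $f_i(\cdot,w)$ are convex. For regular $w$, let
$$C(x,w)=\operatorname{conv}\ \bigcup_{i=1}^m\partial f_i(x,w).$$

### 3.3 The algorithm

Fix a point $X_0=x_0\in\mathbb R^n$ and deterministic steps $t_k>0$. For $k=1,2,\dots$:

1. draw the sample $W_k$;
2. select, measurably, a vector $S_k\in C(X_{k-1},W_k)$;
3. set $X_k=X_{k-1}-t_kS_k$.

This is recursion (5) of [10]. In SMSGDA, $S_k$ is the element of least norm. The results of Sect. 3.4 hold for every selection.

### 3.4 Convergences

The assumptions of [10] are as follows.

- **H1** The set $\mathcal P$ is nonempty.
- **H2** Each $f_i(x,W)$ is integrable.
- **H3** The sample $W$ is almost surely regular.
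- **H4** There is $q$ such that $\|s\|\le q$ for all $i,x,w$ and all $s\in\partial f_i(x,w)$.
- **H5** There is $c>0$ such that $f_i(x,w)-f_i(x^\perp,w)\ge\frac c2\,\delta(x)^2$ for all $i,x,w$.
- **H6** $\sum t_k=\infty$ and $\sum t_k^2<\infty$.

Here $q=\max q_i$ and $c=\min c_i$ in the notation of [10]. Positivity of $c$ is used there and cannot be dropped: for $f_1=0$ and $f_2=|x|$ we have $\mathcal P=\{0\}$, but SMSGDA never moves.

We need only the following consequences of H4 and H6.

- **H4′** There is $q$ such that $\|s\|^2\le q^2(1+\delta(x)^2)$ for all $i,x,w$ and all $s\in\partial f_i(x,w)$.
- **H6′** $\sum t_k=\infty$ and $t_k\to0$.

Assumption H4′ is a samplewise analogue of the Blum–Gladyshev condition, for which see [1].

**Theorem 1** *Assume H1–H3, H4′, H5 and H6′, as is the case under H1–H6. Then there are deterministic numbers $r_k\to0$ such that, almost surely, $\|X_k-X_k^\perp\|^2\le r_k$ for all $k$. In particular,*

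1. $\displaystyle\lim_{k\to\infty}\mathbb E\big[\|X_k-X_k^\perp\|^2\big]=0$;
2. $\displaystyle\mathbb P\Big(\lim_{k\to\infty}\|X_k-X_k^\perp\|=0\Big)=1$.

*Proof* Let $w$ be regular. By (1), H5 and H4′, every $s\in\partial f_i(x,w)$ satisfies
$$\langle s,x-x^\perp\rangle\ge\tfrac c2\,\delta(x)^2,\qquad \|s\|^2\le q^2\big(1+\delta(x)^2\big). \tag{3}$$
These conditions define a half-space and a ball, so they hold for every $s\in C(x,w)$. For such $s$ and $t>0$, expanding the square gives
$$\delta(x-ts)^2\le\|x-x^\perp-ts\|^2\le(1-ct)\,\delta(x)^2+q^2t^2\big(1+\delta(x)^2\big). \tag{4}$$

Let $r_k$ be the supremum of $\delta(x_k)^2$ over all points $x_k$ that the algorithm can reach from $x_0$ in $k$ steps with regular samples. By (4) and induction, $r_k$ is finite. By H3, almost surely $\delta(X_k)^2\le r_k$ for all $k$.

Fix $\varepsilon\in(0,1)$, and choose $K$ such that $ct_k\le2$ and $q^2t_k\le c\varepsilon/2$ for $k>K$. For these $k$, the right side of (4) at $t=t_k$ is at most $(1-\frac c2t_k)\,\delta(x)^2+\frac c2t_k\varepsilon$. Taking suprema,
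$$r_k-\varepsilon\le\big(1-\tfrac c2t_k\big)(r_{k-1}-\varepsilon).$$
Since $0\le1-\frac c2t_k\le e^{-ct_k/2}$, it follows that
$$r_k\le\varepsilon+r_K\exp\Big(-\frac c2\sum_{j=K+1}^kt_j\Big).$$
The last term tends to $0$ by H6′. As $\varepsilon$ is arbitrary, $r_k\to0$. ∎

*Remark 1* The proof does not use the independence of the samples. It does use that H5 holds sample by sample, and it does not apply to a growth condition that holds only on average.

Nothing below is needed for Theorem 1. We first give two situations in which the literal wording of [10, Theorem 3] is correct.

**Corollary 1** *In addition to the assumptions of Theorem 1, suppose that either*

(a) *$\mathcal P$ is a single point, or*

(b) *there is a constant $L$ such that, almost surely, $\|S_k\|\le L\,\delta(X_{k-1})$ for all $k$.*

*Then $X_k$ converges in mean square and almost surely to a random point $X^\star\in\mathcal P$.*

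*Proof* Case (a) is Theorem 1. In case (b), write $\delta_k=\delta(X_k)$ and choose $K$ such that $L^2t_k\le c/2$ and $ct_k\le4$ for $k>K$. For these $k$, the expansion in (4) gives
$$\delta_k^2\le(1-ct_k+L^2t_k^2)\,\delta_{k-1}^2\le\big(1-\tfrac c4t_k\big)^2\delta_{k-1}^2 .$$
Therefore
$$\|X_k-X_{k-1}\|\le Lt_k\delta_{k-1}\le\frac{4L}c\,(\delta_{k-1}-\delta_k).$$
The right side telescopes. Almost surely, then, $X_k$ has a limit $X^\star$, and $\|X_k-X^\star\|\le(4L/c)\sqrt{r_k}$ for $k\ge K$. This gives both convergences. By continuity $\delta(X^\star)=0$, so $X^\star=(X^\star)^\perp\in\mathcal P$. ∎

The next result explains why we work with H4′. Bounded gradients are known to be incompatible with strong convexity on $\mathbb R^n$ [4,9]. Assumptions H4 and H5 are compatible, but only in a degenerate case.

**Proposition 1** *Under H1–H5, $\mathcal P=\mathbb R^n$.*

*Proof* Fix a regular $w$ and put $F=f_1(\cdot,w)$. By (3) and H4, $\frac c2\delta(x)^2\le q\,\delta(x)$ for all $x$. Hence $M=\sup_x\delta(x)^2$ is finite.

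Let $y\in\mathbb R^n$ and $0<t\le1/c$. By (1) and H4, $F$ is $q$-Lipschitz, so $z\mapsto\frac12\|z-y\|^2-tF(z)$ is coercive and has a minimizer $x$. Take $s\in\partial F(x)$. For every $z$,
$$\tfrac12\|z-y\|^2-\tfrac12\|x-y\|^2\ \ge\ t\big(F(z)-F(x)\big)\ \ge\ t\langle s,z-x\rangle .$$
Thus $x$ also minimizes $z\mapsto\frac12\|z-y\|^2-t\langle s,z\rangle$, which means that $y=x-ts$. The expansion in (4), now with $\|s\|\le q$, gives
$$\delta(y)^2\le(1-ct)M+q^2t^2 .$$
Taking the supremum over $y$ yields $M\le q^2t/c$. Letting $t\to0$ gives $M=0$, so $x=x^\perp\in\mathcal P$ for every $x$. ∎

Under the assumptions exactly as printed in [10], the distance to the Pareto set is therefore identically zero. The proof of Theorem 1 makes no use of this degeneracy, and H4′ removes it, as the second example below shows.

## 4 Illustration

In both examples $n=1$, $m=2$, and $W$ takes the values $1$ and $-3$ with probability $1/2$ each.

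The first example shows that H1–H6 do not imply convergence to a point. Its mechanism is the bias of the sampled direction described in [6,13]. Let
$$f_1(x,w)=x,\qquad f_2(x,w)=wx. \tag{5}$$

**Proposition 2** *The functions (5) satisfy H1–H5. For every $x_0$ and all steps satisfying H6, the SMSGDA iterates tend to $-\infty$ almost surely. They therefore converge to no real random variable, either almost surely or in mean square.*

*Proof* The mean objectives are $x$ and $-x$, so no point dominates another. Hence $\mathcal P=\mathbb R$ and $x^\perp=x$, and both sides of H5 vanish. Assumptions H1–H4 are clear, with $q=3$.

We have $C(x,1)=\{1\}$ and $C(x,-3)=[-3,1]$, whose elements of least norm are $1$ and $0$. Consequently
$$X_k=x_0-\sum_{j=1}^kt_j\,\mathbf 1_{\{W_j=1\}} .$$
With $T_k=t_1+\dots+t_k$, this variable has mean $x_0-T_k/2$ and variance $\frac14\sum_{j\le k}t_j^2$. Chebyshev's inequality and H6 give
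$$\mathbb P\big(X_k>x_0-T_k/4\big)\le\frac{4}{T_k^{2}}\sum_{j\ge1}t_j^2\longrightarrow0 .$$
So $X_k\to-\infty$ in probability, and almost surely because the sequence is nonincreasing. A mean square limit is also excluded, since it would be a limit in probability. ∎

The mean objective values $(X_k,-X_k)$ diverge as well, so the literal statement also fails in the objective space.

For the second example, let $\rho(x)=\max(|x|-1,0)$ and
$$f_1(x,w)=x+3\rho(x)+\rho(x)^2,\qquad f_2(x,w)=wx+3\rho(x)+\rho(x)^2 . \tag{6}$$
These functions are convex and nonsmooth. Let $\pi(x)$ be the point of $[-1,1]$ nearest to $x$. The linear terms have slopes of modulus at most $3$, so
$$f_i(x,w)-f_i(\pi(x),w)\ge\rho(x)^2 . \tag{7}$$
Every point outside $[-1,1]$ is thus dominated. Every point of $[-1,1]$ minimizes the sum $6\rho+2\rho^2$ of the mean objectives, and so is not dominated. Hence $\mathcal P=[-1,1]$ and $\delta=\rho$, and (7) is H5 with $c=2$.

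The subgradients are unbounded, so H4 fails. However, they satisfy $|s|^2\le(6+2\rho)^2\le40(1+\rho^2)$, which is H4′. For any steps satisfying H6′, Theorem 1 shows that the iterates approach $[-1,1]$, uniformly in the samples.

## 5 Conclusion

For convex objectives with samplewise quadratic growth and subgradients of at most linear growth, SMSGDA with vanishing, nonsummable steps approaches the Pareto set for a deterministic reason. Inequality (4), applied to the worst trajectory, gives mean square and almost sure convergence of the distance together. This contains the result proved in [10]. Convergence to a single Pareto point does not follow from the assumptions made there, but it holds under either condition of Corollary 1.
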